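# On sharp over-relaxation thresholds for $A$-proximal point algorithms with gradient kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the kernel $A$ be an $r$-strongly monotone, $s$-Lipschitz gradient, where $0<r<s$. We study two over-relaxed $A$-proximal point algorithms considered by Lan (J. Inequal. Appl. 2013:97). The first relaxes $x_n$ and the second relaxes $A(x_n)$.

For a convex objective that is bounded below, both produce minimizing sequences if the relaxation parameter satisfies $1\le\alpha<1+2\sqrt{rs}/(r+s)$. As a bound valid for all such kernels and all dimensions, this is best possible for the second algorithm, and for the first one when $s\ge 11r$. In these cases the iteration can diverge at the bound for the indicator of a convex set in $\ell^2$. Beyond the bound it can diverge exponentially for a smooth strongly convex function of finitely many variables.

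For maximal monotone operators with a zero in finite dimensions, the error-free second algorithm with constant $\alpha\ge1$ converges for all such kernels and operators if and only if $\alpha\le1+\sqrt{r/s}$.

**MSC:** 47H05; 49J40; 90C25

**Keywords:** $A$-maximal monotonicity; over-relaxed proximal point algorithm with errors; Bregman projection; convex interpolation; sharp threshold

## 1 Introduction

In 2013, Lan [1] revisited the algorithms of Verma [2, 3] for the inclusion

$$0\in M(x),\tag{1.1}$$

where $M$ is a set-valued operator on a real Hilbert space $\mathcal H$. With $y_n=(A+\rho_nM)^{-1}(Ax_n)$, the two updates are

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n\qquad\text{and}\qquad Ax_{n+1}=(1-\alpha_n)Ax_n+\alpha_nAy_n .$$

We call them *primal* and *dual* relaxation. Lan considered $\limsup\alpha_n>1$ and suggested that Lipschitz continuity of $M^{-1}$ should yield strong convergence [1, Remark 4.2]. He also indicated that the two updates admit corresponding results [1, Remark 4.3]. How large $\alpha_n$ may be for a nonlinear $A$ is a nontrivial question even in the following case.

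**Example 1.1** Let $A=\nabla h$, and let $M=N_C$ be the normal cone operator of a closed convex set. Then $y_n$ is the Bregman projection of $x_n$ onto $C$. If $A=I$ and $\alpha_n\equiv\alpha\in[1,2)$, each step multiplies the distance to $C$ by at most $\alpha-1$. We shall see that for a nonquadratic $h$ the iterates can escape to infinity.

For $A=I$, the admissible range $(0,2)$ is classical [4, 5], and optimal linear rates are known [6]. For $A=\nabla h$ and $\alpha_n=1$, both updates reduce to the Bregman proximal point algorithm [7]. Over-relaxation with nonlinear kernels has been justified after adding a projection step [8, 9] or, for kernels close to a linear one, a momentum correction [10]. For Sinkhorn's algorithm, relaxed Bregman projections have been analyzed with adaptive safeguards [11] and in a sufficient a priori range [12]. We know of no sharp range for the uncorrected updates above.

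In this paper we determine such ranges for gradient kernels. Throughout,

$$0<r<s,\qquad c=\frac{2\sqrt{rs}}{r+s}.$$

The thresholds below are worst cases over all $r$-strongly monotone, $s$-Lipschitz gradients and all dimensions.

| Operator | Relaxation | Threshold | Theorems |
|---|---|---|---|
| $M=\partial f$ | dual | exactly $1+c$ | 4.1, 5.1, 5.2 |
| $M=\partial f$ | primal | at least $1+c$, with equality if $s\ge11r$ | 4.1, 5.1, 5.2 |
| maximal monotone | dual | exactly $1+\sqrt{r/s}$ | 4.2, 5.3 |

Lan's suggestion is correct below these thresholds. It fails above each exact threshold, because the counterexamples there are strongly monotone.

Our counterexamples use convex interpolation [13]. Cycles with rotational or circulant symmetry have been combined with interpolation for the heavy-ball method [14] and for ADMM [15], and Theorem 5.3 follows that idea. To reach $1+c$ we construct nonperiodic, self-similar orbits from unit vectors with Gram matrix $((-c)^{|m-n|})$.

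## 2 Preliminaries

Standard facts from convex analysis can be found in [16].

**Definition 2.1** The class $\mathcal F(r,s)$ consists of the differentiable $r$-strongly convex functions on $\mathcal H$ with $s$-Lipschitz gradient.

Unless stated otherwise, $A=\nabla h$ with $h\in\mathcal F(r,s)$, and $M$ is maximal monotone. Then $A^{-1}$ and $(A+\rho M)^{-1}$, $\rho>0$, are single-valued and everywhere defined. In the terminology of [1], $M$ is $(A,\eta,m)$-monotone for $\eta(x,y)=x-y$ and every $m>0$.

**Definition 2.2** [4] The operator $M^{-1}$ is *Lipschitz continuous at $0$* if $M^{-1}(0)=\{x^*\}$ and there are $K,\delta>0$ such that $\|y-x^*\|\le K\|g\|$ whenever $g\in M(y)$ and $\|g\|\le\delta$.

For triples $\tau=(x,u,a)$ and $\tau'=(x',u',a')$ in $\mathcal H\times\mathcal H\times\mathbb R$, put

$$\Gamma(\tau,\tau')=a'-a-\langle u,x'-x\rangle-\frac r2\|x'-x\|^2-\frac{\|u'-u-r(x'-x)\|^2}{2(s-r)}.$$

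With $\theta=1-r/s$, introduce the coordinates

$$P=u-rx,\qquad Q=x-\frac us,\qquad \psi=\theta\Big(a-\frac r2\|x\|^2\Big)-\frac{\|P\|^2}{2s}.\tag{2.1}$$

Expanding gives

$$\theta\,\Gamma(\tau,\tau')=\psi'-\psi-\langle P,Q'-Q\rangle.\tag{2.2}$$

The next lemma is the interpolation theorem of [13]. We include a proof because our families are infinite.

**Lemma 2.1** *A nonempty family of triples $\tau_i=(x_i,u_i,a_i)$ satisfies $u_i=\nabla h(x_i)$ and $a_i=h(x_i)$ for some $h\in\mathcal F(r,s)$ if and only if $\Gamma(\tau_i,\tau_j)\ge0$ for all $i,j$.*

*Proof* Necessity is the usual inequality for the convex function $h-\frac r2\|\cdot\|^2$, whose gradient is $(s-r)$-Lipschitz.

Conversely, let $\Psi(Q)=\sup_i\{\psi_i+\langle P_i,Q-Q_i\rangle\}$. By (2.2), $\Psi(Q_i)=\psi_i$ and $P_i\in\partial\Psi(Q_i)$. The function

$$h(x)=\frac r2\|x\|^2+\frac1\theta\min_Q\Big\{\Psi(Q)+\frac s2\|\theta x-Q\|^2\Big\}$$

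belongs to $\mathcal F(r,s)$, since $r+\theta s=s$. As $s(\theta x_i-Q_i)=P_i$, the minimum for $x=x_i$ is attained at $Q_i$. Hence $h(x_i)=a_i$ and $\nabla h(x_i)=u_i$. □

**Lemma 2.2** *Let $(x_j,u_j)_{j\in\mathbb Z}$ have coordinates $P_j,Q_j$ as in (2.1). Write $\Delta P_j=P_{j+1}-P_j$ and $\Delta Q_j=Q_{j+1}-Q_j$, and let $\lambda_j+\mu_j=\langle\Delta P_j,\Delta Q_j\rangle$. Suppose that for every finite interval $I\subset\mathbb Z$,*

$$\sum_{l\in I}\lambda_l+\sum_{k,l\in I,\ k<l}\langle\Delta P_k,\Delta Q_l\rangle\ge0,\tag{2.3}$$

$$\sum_{l\in I}\mu_l+\sum_{k,l\in I,\ k<l}\langle\Delta Q_k,\Delta P_l\rangle\ge0.\tag{2.4}$$

*Then $u_j=\nabla h(x_j)$ for some $h\in\mathcal F(r,s)$. The values $h(x_j)$ may be prescribed through (2.1) by any numbers $\psi_j$ with $\psi_{j+1}-\psi_j=\langle P_j,\Delta Q_j\rangle+\lambda_j$.*

*Proof* For $I=\{i,\dots,j-1\}$, the left side of (2.3) equals $\psi_j-\psi_i-\langle P_i,Q_j-Q_i\rangle$. The left side of (2.4) equals $\psi_i-\psi_j-\langle P_j,Q_i-Q_j\rangle$. Apply (2.2) and Lemma 2.1. □

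**Definition 2.3** Fix $q>1$ and an orthogonal operator $O$. A finite list of triples *generates* the family consisting of the zero triple and the triples

$$(q^nO^nx,\ q^nO^nu,\ q^{2n}a),$$

indexed by $n\in\mathbb Z$ and by the members $(x,u,a)$ of the list. The list is *$(r,s)$-strict* if $\Gamma>0$ on every ordered pair of differently indexed members of this family.

**Lemma 2.3** *Suppose that a list is $(r,s)$-strict for $q$ and $O$. For each $k$, take a list of the same length in a Hilbert space $\mathcal H_k$ with an orthogonal operator $O_k$. Assume that the scalar entries converge to those of the original list, and that*

$$\langle z^k,O_k^nw^k\rangle\to\langle z,O^nw\rangle\qquad(k\to\infty)$$

*for all $n\in\mathbb Z$ and all vector entries $z,w$. Then the $k$th list is $(r,s)$-strict for $q$ and $O_k$ when $k$ is large.*

*Proof* Raising both exponents by one multiplies $\Gamma$ by $q^2$. It therefore suffices to consider pairs in which one triple has exponent $0$ and the other is zero or has exponent $n\le0$. On each fixed pair, $\Gamma$ converges to a positive limit as $k\to\infty$.

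In particular, for large $k$ the values on pairs containing the zero triple exceed some $\gamma>0$. All entries are bounded uniformly in $k$. Hence there is $n_0$, independent of $k$, such that replacing the zero triple by one with exponent $n<-n_0$ changes $\Gamma$ by less than $\gamma$. Only finitely many pairs remain. □

## 3 Remarks and algorithm frameworks

**Algorithm 3.1** (Primal relaxation)

Step 1. Take $x_0\in\mathcal H$, a bounded sequence $\alpha_n\ge1$, a bounded nondecreasing sequence $\rho_n>0$, and summable sequences $\delta_n,\varepsilon_n\ge0$.

Step 2. Given $x_n$, let $y_n=(A+\rho_nM)^{-1}(Ax_n)$.

Step 3. With an error satisfying $\|e_n\|\le\delta_n\|x_n-y_n\|+\varepsilon_n$, set

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n+e_n,$$

and repeat from Step 2.

**Algorithm 3.2** (Dual relaxation) Proceed as in Algorithm 3.1, with the update

$$Ax_{n+1}=(1-\alpha_n)Ax_n+\alpha_nAy_n+e_n .$$

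An *exact orbit* is a run with $e_n\equiv0$, $\rho_n\equiv1$ and $\alpha_n\equiv\alpha$. We write

$$\beta_n=\alpha_n-1,\qquad u_n=Ax_n,\qquad v_n=Ay_n,\qquad d_n=u_n-v_n\in\rho_nM(y_n).$$

**Remark 3.1** These schemes correspond to Algorithm 3.2 and Remark 4.3 of [1], respectively. The criterion $\|\tilde y_n-y_n\|\le\delta_n\|\tilde y_n-x_n\|$ used there for an approximate resolvent value $\tilde y_n$ implies $\|\tilde y_n-y_n\|\le\frac{\delta_n}{1-\delta_n}\|x_n-y_n\|$ once $\delta_n<1$. Thus our error condition covers it, and likewise its dual version.

**Remark 3.2** Dividing $A$ and $M$ by $\sqrt{rs}$ leaves the iterates unchanged, with the errors of Algorithm 3.2 rescaled accordingly. In all proofs below we therefore assume

$$s=\frac1r,\qquad 0<r<1,\qquad c=\frac{2r}{1+r^2},\qquad \omega:=\sqrt{1-c^2}=\frac{1-r^2}{1+r^2}.$$

Then $\sqrt{r/s}=r$, and $Q=x-ru$ in (2.1). For $p=x-y$ and $a=Ax-Ay$, adding the two inequalities $\Gamma\ge0$ gives

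$$2\langle a,p\rangle\ge c\big(\|a\|^2+\|p\|^2\big),\qquad\text{equivalently}\qquad\|cp-a\|\le\omega\|a\|.\tag{3.1}$$

**Remark 3.3** Theorem 4.2 of [1] needs correction, and we do not use it. For monotone $M$, its cocoercivity hypothesis holds with $\gamma=r$. Take $m=\rho=1$ and multiply $A$ and $M$ by a large constant. Its remaining conditions, namely $r>1+\rho m$ and

$$\alpha+[\alpha-2\gamma(\alpha-1)]\frac{s^2}{(r-\rho m)^2}<2,$$

then hold for any given $\alpha>1$, although the iterates have not changed. Theorem 5.2 below is therefore a counterexample. The proof in [1] applies the cocoercivity hypothesis with $x_n-x^*$ in place of $Ax_n-Ax^*$.

## 4 Convergence analysis

In this section $K$ denotes constants independent of $n$.

**Theorem 4.1** *Let $M=\partial f$, where $f$ is proper, lower semicontinuous, convex and bounded below. If $\limsup\alpha_n<1+c$, then both algorithms satisfy*

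$$\sum_n\|x_n-y_n\|^2<\infty,\qquad f(y_n)\to\inf f.$$

*If also $M^{-1}$ is Lipschitz continuous at $0$, then $x_n\to x^*$ strongly, and R-linearly when $\varepsilon_n\equiv0$.*

*Proof* For Algorithm 3.1, put $R_n=\|x_n-y_n\|$ and $w_n=y_n-x_{n+1}$. For Algorithm 3.2, put $R_n=\|d_n\|$ and $w_n=v_n-u_{n+1}$. Note that $\|x_n-y_n\|$ and $\|d_n\|$ are comparable. We claim that

$$2c\langle d_{n+1},y_{n+1}-y_n\rangle\le\|w_n\|^2-c^2R_{n+1}^2.\tag{4.1}$$

Write $d=d_{n+1}$. In the primal case, $y_{n+1}-y_n=-(x_{n+1}-y_{n+1})-w_n$. By (3.1), the left side of (4.1) is at most

$$-c^2R_{n+1}^2-c^2\|d\|^2+2c\|d\|\|w_n\|\le\|w_n\|^2-c^2R_{n+1}^2 .$$

In the dual case, let $a=v_{n+1}-v_n=-d-w_n$. By the second form of (3.1), the left side is at most

$$2\langle d,a\rangle+2\omega\|d\|\|a\|\le2\langle d,a\rangle+\|a\|^2+\omega^2\|d\|^2=\|w_n\|^2-c^2\|d\|^2 .$$

This proves (4.1).

In both cases $\|w_n\|\le(\beta_n+K\delta_n)R_n+K\varepsilon_n$. Hence there is $b\in(0,c)$ with $\|w_n\|^2\le b^2R_n^2+K\varepsilon_n^2$ for large $n$. Define

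$$E_n=2c\big(f(y_n)-\inf f\big)+c^2R_n^2/\rho_n .$$

Convexity gives $\rho_{n+1}(f(y_{n+1})-f(y_n))\le\langle d_{n+1},y_{n+1}-y_n\rangle$. Together with (4.1) and $\rho_{n+1}\ge\rho_n$, this yields, for large $n$,

$$E_{n+1}\le E_n-(c^2-b^2)R_n^2/\rho_n+K\varepsilon_n^2.\tag{4.2}$$

Thus $\sum R_n^2<\infty$, and both $E_n$ and $f(y_n)$ converge.

The steps $\|y_{n+1}-y_n\|\le K(R_{n+1}+\|w_n\|)$ are square summable, so $\|y_n\|=O(\sqrt n)$. Also $\liminf\sqrt n\,\|d_n\|=0$. Therefore the inequality

$$f(y_n)\le f(x)+\|d_n\|\,\|y_n-x\|/\rho_0\tag{4.3}$$

gives $\lim f(y_n)\le f(x)$ for every $x$.

Under the Lipschitz assumption, $\|y_n-x^*\|+\|x_n-x^*\|\le KR_n$ for large $n$, so $x_n\to x^*$. By (4.3), also $E_n\le KR_n^2$. If $\varepsilon_n\equiv0$, then (4.2) shows that $E_n$, and hence $R_n$, decays geometrically. □

**Theorem 4.2** *Let $M^{-1}(0)\ne\emptyset$, and run Algorithm 3.2 under one of the following conditions:*

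(a) $\limsup\alpha_n<1+\sqrt{r/s}$;

(b) *$M=\partial f$ for a proper lower semicontinuous convex $f$, and* $\limsup\alpha_n<1+c$;

(c) $\alpha_n\equiv1+\sqrt{r/s}$ *and* $e_n\equiv0$.

*Then $\{x_n\}$ is bounded and $\liminf\|x_n-y_n\|=0$. If $\dim\mathcal H<\infty$, or if $M^{-1}$ is Lipschitz continuous at $0$, then $\{x_n\}$ converges strongly to a solution of (1.1).*

*Proof* For a solution $z$, let $G(u)=h^*(u)-\langle u,z\rangle+h(z)$. This is the Bregman distance used in [7], written in the dual variable. Since $rs=1$, we have $G\in\mathcal F(r,s)$. Moreover, $\min G=G(Az)=0$ and $\nabla G(Ax)=x-z$.

Put $\tilde u_n=v_n-\beta_nd_n$, $\tilde x_n=A^{-1}\tilde u_n$ and $t_n=\langle d_n,y_n-z\rangle\ge0$. Both $G-\frac r2\|\cdot\|^2$ and $\frac s2\|\cdot\|^2-G$ are convex with $(s-r)$-Lipschitz gradients. Therefore

$$G(u_n)\ge G(v_n)+t_n+\frac r2\|d_n\|^2+\frac{\|x_n-y_n-rd_n\|^2}{2(s-r)},\tag{4.4}$$

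$$G(\tilde u_n)\le G(v_n)-\beta_nt_n+\frac{s\beta_n^2}2\|d_n\|^2-\frac{\|\tilde x_n-y_n+s\beta_nd_n\|^2}{2(s-r)}.$$

Let $Z_n\ge0$ be the sum of the two terms with denominator $2(s-r)$. Subtracting gives

$$G(\tilde u_n)\le G(u_n)-\alpha_nt_n-\frac{r^2-\beta_n^2}{2r}\|d_n\|^2-Z_n.\tag{4.5}$$

Since $u_{n+1}=\tilde u_n+e_n$ and $\|\nabla G\|^2\le2sG$, we also have

$$\sqrt{G(u_{n+1})}\le\sqrt{G(\tilde u_n)}+\sqrt{s/2}\,\|e_n\|.\tag{4.6}$$

We show in each case that $G(u_n)$ converges and $\liminf\|d_n\|=0$.

In case (a), (4.4) gives $\|d_n\|\le K\sqrt{G(u_n)}$. Hence, for large $n$,

$$\sqrt{G(u_{n+1})}\le(1+K\delta_n)\sqrt{G(u_n)}+K\varepsilon_n .$$

So $G(u_n)$ converges and $\sum\|e_n\|<\infty$. Now (4.5) and (4.6) give $\sum\|d_n\|^2<\infty$.

In case (b), Theorem 4.1 gives $\sum\|d_n\|^2<\infty$, and hence $\sum\|e_n\|<\infty$. By (4.5) and (4.6),

$$G(u_{n+1})\le(1+\|e_n\|)G(u_n)+K\big(\|d_n\|^2+\|e_n\|\big),$$

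so $G(u_n)$ converges.

In case (c), (4.5) shows that $G(u_n)$ is nonincreasing and that $t_n,Z_n\to0$. By (4.4), the sequences $x_n,y_n,d_n$ are bounded. From $Z_n\to0$ we obtain $x_n=y_n+rd_n+o(1)$ and $x_{n+1}=y_n-d_n+o(1)$. Consequently,

$$\|x_{n+1}-z\|^2-\|x_n-z\|^2=(1-r^2)\|d_n\|^2+o(1).$$

Boundedness forces $\liminf\|d_n\|=0$.

In all cases $\{x_n\}$ is bounded, because $G$ is coercive. Take a subsequence along which $d_n\to0$. Under either additional hypothesis, a further subsequence of $\{x_n\}$ converges strongly to a solution. Taking this solution as $z$ gives $G(u_n)\to0$, so $x_n\to z$. □

## 5 Divergence analysis

In this section $\beta=\alpha-1$. Note that $s\ge11r$ implies $c\le\sqrt{11}/6<5/9$.

**Theorem 5.1** *Let $1+c\le\alpha\le2$ and $q=\beta/c$. Consider Algorithm 3.2, or Algorithm 3.1 under the additional assumption $c\le5/9$. There exist $h\in\mathcal F(r,s)$ on $\ell^2(\mathbb Z)$, a nonempty closed convex set $C$, and an exact orbit for $M=N_C$ such that*

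$$\|d_n\|=q^n\|d_0\|>0,\qquad\|x_n\|\to\infty .$$

*Proof* Let $(\mathbf e_n)$ be the standard basis, and let $S\mathbf e_n=\mathbf e_{n+1}$. The vectors $\xi_n=\omega\sum_{k\ge0}(-c)^k\mathbf e_{n-k}$ satisfy

$$S\xi_n=\xi_{n+1},\qquad\langle\xi_m,\xi_n\rangle=(-c)^{|m-n|},\qquad c\xi_n+\xi_{n+1}=\omega\mathbf e_{n+1}.$$

Put $U_n=\xi_n+r\xi_{n+1}$ and $V_n=r\xi_n+\xi_{n+1}$. We shall repeatedly use the identities $1-rc=\omega$ and $c-r=r\omega$. Direct calculation gives

$$\langle U_n,V_n\rangle=0,\qquad\|U_n\|^2=\|V_n\|^2=\nu:=(1+r^2)\omega^2.\tag{5.1}$$

For $W=aU_n+bV_n$, write $W^-=a-rb$ and $W^+=b-ra$. Then $\langle W,\xi_n\rangle=\omega W^-$ and $\langle W,\xi_{n+1}\rangle=\omega W^+$. The product form of the Gram matrix shows that, for $W\in\operatorname{span}(U_m,V_m)$, $X\in\operatorname{span}(U_n,V_n)$ and $m<n$,

$$\langle W,X\rangle=\omega^2(-c)^{n-m-1}\,W^+X^-.\tag{5.2}$$

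We now define sequences indexed by $\mathbb Z$ through their increments. If $q=1$, we fix them by $y_0=v_0=0$. If $q>1$, we require them to tend to $0$ as $n\to-\infty$. In both constructions, $C$ is the closed convex hull of the points $y_n$.

*Step 1: dual relaxation.* Set

$$d_n=q^n\xi_n,\qquad y_n-y_{n+1}=q^{n+1}(\xi_n+c\xi_{n+1}),\qquad v_n-v_{n+1}=q^{n+1}(c\xi_n+\xi_{n+1}).$$

For the chain $(y_n,v_n)$ we have

$$\Delta P_n=-q^{n+1}\omega V_n,\qquad\Delta Q_n=-q^{n+1}\omega U_n .$$

By (5.1), we may take $\lambda_n=\mu_n=0$ in Lemma 2.2. Fix $k$ in (2.3) or (2.4). By (5.2) and $qc=\beta$, the sum over $l$ is a positive multiple of a partial sum of $1-\beta+\beta^2-\cdots$. Such a sum is nonnegative because $\beta\le1$. Hence $v_n=\nabla h(y_n)$ for some $h\in\mathcal F(r,s)$.

The product $\langle\xi_n,\xi_k+c\xi_{k+1}\rangle$ equals $0$ for $k<n$ and $\omega^2(-c)^{k-n}$ for $k\ge n$. Thus $\langle d_n,y_n-y_m\rangle=0$ for $m\le n$, while

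$$\langle d_n,y_n-y_m\rangle=q^{2n+1}\omega^2\sum_{i=0}^{m-n-1}(-\beta)^i\ge0\qquad(m>n).$$

So $d_n\in N_C(y_n)$. Since $v_{n+1}+d_{n+1}=v_n-\beta d_n$, the points $x_n=A^{-1}(v_n+d_n)$ form an exact orbit of Algorithm 3.2.

*Step 2: primal relaxation, the orbit.* Let $t=\omega/2$, and set

$$\begin{aligned}y_n-x_{n+1}&=q^{n+1}c\,\xi_n,& v_n-u_{n+1}&=q^{n+1}\big[rc\,\xi_n+(1+t)U_n\big],\\ x_{n+1}-y_{n+1}&=q^{n+1}\xi_{n+1},& u_{n+1}-v_{n+1}&=-q^{n+1}\xi_n.\end{aligned}\tag{5.3}$$

Then $x_{n+1}=y_n-\beta(x_n-y_n)$, which is the required update. Moreover,

$$d_n=-q^n\xi_{n-1},\qquad y_k-y_{k+1}=q^{k+1}\omega\mathbf e_{k+1}.$$

It follows that $\langle d_n,y_n-y_m\rangle=0$ for $m\ge n-1$, while

$$\langle d_n,y_n-y_m\rangle=q^{2n-1}\omega^2\sum_{i=0}^{n-2-m}(-c/q)^i\ge0\qquad(m\le n-2).$$

So again $d_n\in N_C(y_n)$.

*Step 3: primal relaxation, the kernel.* We apply Lemma 2.2 to the interlaced chain

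$$\dots,\ (y_n,v_n),\ (x_{n+1},u_{n+1}),\ (y_{n+1},v_{n+1}),\ \dots$$

Call the two links described in (5.3) *block $n$*. After division by $-q^{n+1}$, their increments $(\Delta P,\Delta Q)$ are

$$\big((1+t)U_n,\ rtU_n-(1-\omega)V_n\big)\qquad\text{and}\qquad(-U_n,\ V_n).$$

Here we used $(1-r^2)\xi_n=U_n-rV_n$. On the first link take $\lambda=rt^2\nu q^{2n+2}$ and $\mu=rt\nu q^{2n+2}$. On the second take $\lambda=\mu=0$. These choices are admissible by (5.1).

Fix an interval $I$ of links. Let $\bar P_n$ and $\bar Q_n$ be the sums of the divided increments over the links of block $n$ that lie in $I$. The values we need are as follows.

| Links of block $n$ in $I$ | $\bar P_n^+$ | $\bar Q_n^+$ | $\bar P_n^-$ | $\bar Q_n^-$ |
|---|---|---|---|---|
| both | $-rt$ | $\omega-r^2t$ | $t$ | $-rt$ |
| second only (initial block) | $r$ | $1$ | not used | not used |
| first only (final block) | not used | not used | $1+t$ | $r(1-t)$ |

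Group the terms of (2.3) and (2.4) according to the block containing $l$. We show that every group is nonnegative. A block represented only by its second link contributes zero, so we consider the other two types.

In (2.3), the cross term inside a block vanishes by (5.1). By (5.2), block $n$ contributes

$$q^{2n+2}r^2\omega^2\Big[\frac{\omega^2}{2c}+\frac{\bar Q_n^-}{r}\,\sigma_n\Big],\tag{5.4}$$

where $\sigma_n=0$ at the initial block and $\sigma_{n+1}=(\bar P_n^+/r-c\sigma_n)/q$. The value $\bar P_n^+/r=1$ can occur only at the initial block, and $q\ge1$. Induction therefore gives $-(t+c)\le\sigma_n\le1$. Hence

$$\frac{\bar Q_n^-}{r}\,\sigma_n\ge-\max\{t,\ (1-t)(t+c)\}.$$

For $c\le5/9$ we have $c\le\omega$ and $c(1+c)\le2(1-c)$. These inequalities give

$$t\le\frac{\omega^2}{2c},\qquad(1-t)(t+c)\le\frac{(1+c)^2}4\le\frac{\omega^2}{2c}.$$

Thus (5.4) is nonnegative.

In (2.4), the cross term inside a full block is $-rt\nu q^{2n+2}$, which cancels $\mu$. So block $n$ contributes at least $q^{2n+2}\omega^2\bar P_n^-\sigma_n'$, where $\sigma_n'=0$ at the initial block and $\sigma_{n+1}'=(\bar Q_n^+-c\sigma_n')/q$. Since $r\le c\le5/9$,

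$$\omega-r^2t=\omega(1-r^2/2)\ge\omega\sqrt{1-r^2}\ge1-c^2\ge c .$$

Therefore $c\le\bar Q_n^+\le1$, and induction gives $0\le\sigma_n'\le1$. This proves (2.4). Lemma 2.2 now supplies $h$, and (5.3) is an exact orbit of Algorithm 3.1.

*Step 4: growth.* In both constructions $\|d_n\|=q^n$. If $q=1$, the increments of $y_n$ are orthogonal and have norm $\omega$, while $x_n-y_n$ is bounded. So $\|x_n\|\to\infty$.

If $q>1$, put $T=qS$, and choose the numbers $\psi_j$ of Lemma 2.2 so that they tend to $0$ as $j\to-\infty$. Then every prescribed vector sequence has the form $z_n=T^nz_0$, and the prescribed values of $h$ scale by $q^{2n}$. Letting $n\to-\infty$ gives

$$0\in C,\qquad h(0)=0,\qquad A0=0 .$$

Since $d_n\ne0$, we have $x_n\notin C$, and in particular $Ax_0\ne0$. Hence $\|Ax_n\|=q^n\|Ax_0\|\to\infty$, and so $\|x_n\|\to\infty$. □

Above the threshold, the divergence persists in finite dimensions for smooth strongly convex objectives.

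**Theorem 5.2** *Let $\alpha>1+c$. Consider Algorithm 3.2, or Algorithm 3.1 under the additional assumption $s\ge11r$. There exist $N$, $q>1$, a function $h\in\mathcal F(r,s)$ on $\mathbb R^N$, and a strongly convex $f:\mathbb R^N\to\mathbb R$ with Lipschitz gradient and minimizer $0$, with the following property. There are starting points $x_0\ne0$ arbitrarily close to $0$ whose exact orbits for $M=\nabla f$ satisfy*

$$\|x_n\|\ge\frac rs\,q^n\|x_0\|\qquad(n\ge0).$$

*If $\alpha\le2$, then $q$ can be taken arbitrarily close to $(\alpha-1)/c$.*

*Proof* For $\alpha>2$, take $N=1$, $A=rI$ and $f(x)=Lx^2/2$ with $L$ large.

Let $\alpha\le2$. Choose $r'\in(r,1)$ so close to $r$ that $c'=2r'/(1+r'^2)<\beta$, and also $c'\le5/9$ in the primal case. Apply the construction of Theorem 5.1 with $r'$ in place of $r$. It gives $h'\in\mathcal F(r',1/r')$, $q=\beta/c'>1$ and $T=qS$. For sequences of the form $z_n=T^nz_0$, the algorithm amounts to the relations

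$$\begin{aligned}&\text{dual:}&&(T-I)v_0+(T+\beta I)d_0=0;\\&\text{primal:}&&\alpha y_0=(T+\beta I)x_0,\qquad u_0=v_0+d_0.\end{aligned}\tag{5.5}$$

*Step 1: a strict list for the kernel.* The *kernel list* consists of $(y_0,v_0,h'(y_0))$ and, in the primal case, also $(x_0,u_0,h'(x_0))$. With $O=S$, it generates triples of $h'$. Their base points are pairwise distinct, because $q>1$, $y_0\ne0$ and $x_n\notin C$.

For small $|\delta|$, the function $h'+\frac\delta2\|\cdot\|^2$ belongs to $\mathcal F(r,s)$. The value of $\Gamma$ on its triples at two distinct points is a strictly concave quadratic in $\delta$. This quadratic is nonnegative near $0$, so it is positive at $0$. Hence the kernel list is $(r,s)$-strict.

*Step 2: a strict list for the objective.* Replace $d_0$ by $d_0+\zeta y_0$, where $\zeta>0$. Restore (5.5) by changing $v_0$ in the dual case and $u_0$ in the primal case. The change is $O(\zeta)$, since $T-I$ is invertible. By Lemma 2.3, we can fix $\zeta>0$ for which the kernel list remains strict.

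Let the *objective list* consist of the triple $(y_0,d_0,\frac\zeta2\|y_0\|^2)$, with the new $d_0$. Take two members $(y,g,a)$ and $(y',g',a')$ of the family it generates. The old vectors $d_n$ were normal to $C$ at $y_n$, and $0\in C$. Therefore

$$a'-a-\langle g,y'-y\rangle\ge\frac\zeta2\|y'-y\|^2 .$$

For distinct members, $\|y'-y\|\ge(1-1/q)\max\{\|y\|,\|y'\|\}>0$. The ratio $\|g\|/\|y\|$ is the same for all nonzero members, so $\|g'-g\|\le K\|y'-y\|$ with a fixed $K$. Thus the objective list is $(\zeta/2,L)$-strict for some large $L$.

*Step 3: reduction to finite dimensions.* We parametrize the solutions of (5.5) by free vectors. In the primal case these are $x_0,v_0,d_0$. In the dual case they are $y_0$ and $w=(I-T)^{-1}d_0$, with

$$d_0=(I-T)w,\qquad v_0=(T+\beta I)w .$$

Truncate the free vectors to the coordinates $-k,\dots,k$. Regard them as elements of $\mathbb R^{4k+1}$, with coordinates $-2k,\dots,2k$ and cyclic shift $O_k$. Define the remaining vectors by the same formulas with $qO_k$ in place of $T$, and keep the scalar entries.

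Then (5.5) holds exactly. For each fixed shift, the inner products converge to their values in $\ell^2$ as $k\to\infty$. By Lemma 2.3, we can fix $k$ such that both lists are strict and $y_0\ne0$.

Lemma 2.1 gives $h\in\mathcal F(r,s)$ and $f\in\mathcal F(\zeta/2,L)$ interpolating the two generated families. In particular, $\nabla h(0)=\nabla f(0)=0$. By (5.5), the points $x_n=A^{-1}(v_n+d_n)$, $n\in\mathbb Z$, form an exact orbit. Moreover,

$$Ax_0=(A+\nabla f)(y_0)\ne0,\qquad\|Ax_n\|=q^n\|Ax_0\| .$$

The stated bound follows from $r\|x\|\le\|Ax\|\le s\|x\|$. Starting at a large negative index brings the initial point arbitrarily close to $0$. Finally, $q\to\beta/c$ as $r'\downarrow r$. □

For operators that are not subdifferentials, the smaller bound in Theorem 4.2 is already sharp in the plane.

**Theorem 5.3** *For every $\alpha>1+\sqrt{r/s}$, there exist $h\in\mathcal F(r,s)$ on $\mathbb R^2$ and a strongly monotone linear operator $M$ for which Algorithm 3.2 has a nonconstant periodic exact orbit.*

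*Proof* Identify $\mathbb R^2$ with $\mathbb C$. For an integer $N\ge3$, put

$$\phi=\frac\pi N,\qquad\zeta=e^{i\phi},\qquad b=\frac{\zeta+r}{1+r\zeta},\qquad y_n=\zeta^{2n},\qquad v_n=by_n .$$

The coordinates (2.1) of $(y_n,v_n)$ satisfy $P_n=\zeta Q_n$. Hence

$$\langle P_n,Q_n-Q_m\rangle=|Q_0|^2\big[\cos\phi-\cos\big((2m-2n-1)\phi\big)\big]\ge0 .$$

By (2.2) and Lemma 2.1, with all $\psi_n=0$, there is $h\in\mathcal F(r,s)$ with $\nabla h(y_n)=v_n$.

Let $M$ be multiplication by

$$\gamma=\frac{b(1-\zeta^2)}{\zeta^2+\beta}=\frac{-2ib\sin\phi}{\zeta+\beta\bar\zeta},$$

and put $d_n=\gamma y_n$. Then $v_{n+1}+d_{n+1}=v_n-\beta d_n$. So $x_n=A^{-1}(v_n+d_n)$ is a periodic exact orbit, and it is nonconstant because $d_n\ne0$. As $N\to\infty$,

$$\operatorname{Re}\gamma=\frac{2\phi^2}{1+\beta}\Big(\frac{1-r}{1+r}-\frac{1-\beta}{1+\beta}\Big)+O(\phi^3).$$

Since $\beta>r$, this is positive for large $N$, and $M$ is then strongly monotone. □

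Combining Sections 4 and 5 gives the following result.

**Corollary 5.1** *Fix $0<r<s$ and $\alpha\ge1$, and consider exact orbits.*

(i) *Algorithm 3.2 converges to a solution for every finite-dimensional $\mathcal H$, every $h\in\mathcal F(r,s)$, every maximal monotone $M$ with a zero and every $x_0$ if and only if $\alpha\le1+\sqrt{r/s}$.*

(ii) *Algorithm 3.2 satisfies $x_n-y_n\to0$ for every $\mathcal H$, every $h\in\mathcal F(r,s)$, every maximal monotone subdifferential $M$ with a zero and every $x_0$ if and only if $\alpha<1+2\sqrt{rs}/(r+s)$. If $s\ge11r$, the same holds for Algorithm 3.1.*

**Remark 5.1** The proof of Theorem 4.1 uses the gradient structure of $A$ only through (3.1). Every $r$-strongly monotone, $s$-Lipschitz operator satisfies (3.1) with $c=r/s$ after division by $s$. Thus, for the general kernels of [1], Theorem 4.1 holds when $\limsup\alpha_n<1+r/s$.

This bound cannot be raised above $1+\beta$, where $\beta=r/\sqrt{s^2-r^2}$. Indeed, let $A$ be multiplication by $r+i\sqrt{s^2-r^2}$ on $\mathbb C$, and let $C$ be the square with vertices $y_n=i^n$. For $x_n=(1+\beta)i^n/(\beta+i)$, the vector $d_n$ is a positive multiple of $(1-i)i^n\in N_C(y_n)$. These points form a cycle of both algorithms with $\alpha=1+\beta$.

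So, as $s/r\to\infty$, the admissible excess $\alpha-1$ for convex minimization is asymptotic to $r/s$ for general kernels, and to $2\sqrt{r/s}$ for gradient kernels.

**Remark 5.2** We have not determined the threshold of Algorithm 3.1 for convex minimization when $c>5/9$. In that case our results place it only in $[1+c,2]$. We also make no convergence claim for Algorithm 3.1 with a general monotone $M$. Finally, the dimension in Theorem 5.2 depends on $\alpha$ and $s/r$, so a fixed dimension or a particular kernel may allow a larger relaxation.
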